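# Sharp Log-Concavity Time and Wasserstein Error of Score-based Generative Models under Convexity at Infinity

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein guarantees for Score-based Generative Models (SGMs) beyond log-concavity often assume that the data potential is $K$-semiconvex, and $\mu$-strongly convex between points at distance at least $R$. We determine the cost of this non-convexity. In every dimension, and without any semiconvexity, the covariance of such a distribution is at most $\max\{1/\mu,R^2/4\}$, and this constant is optimal. Hence the Brascamp–Lieb bound for strongly log-concave measures survives with no loss up to $R=2/\sqrt\mu$. It follows that the Ornstein–Uhlenbeck forward process is log-concave from time $\frac12\log(1+R^2/4)$ on. This time is sharp and does not involve $K$, $\mu$ or the dimension. We also show that a relative entropy error $H$ causes a Wasserstein-2 error of order at most $\sqrt{H/\mu}+R\min\{1,H^{1/4},e^{KR^2/16}\sqrt H\}$, with a lower bound matching every regime and the exponent $1/16$. This yields a convergence guarantee for the Euler sampler that is polynomial in all parameters and needs no regularity of the potential or the network.

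## 1 Introduction

Score-based Generative Models add Gaussian noise to a data distribution $\pi_{\mathsf D}$ and learn to reverse the noising (Ho et al., 2020; Song et al., 2021). Their Wasserstein analysis is simplest for strongly log-concave data. The noised distributions are then log-concave, and the backward process contracts errors.

Gentiloni-Silveri and Ocello (2025) and Bruno and Sabanis (2025) extended the analysis to multimodal data. The latter allow discontinuous gradients. They assume that the potential is $K$-semiconvex, and $\mu$-strongly convex between points at distance at least $R$. Both works locate a critical time after which the forward process is log-concave, and bound the growth of errors before that time. The resulting critical noise variance is at least $K/\mu^2$, and the resulting growth factor is at least $\exp((K+\mu)^2R^2/(4\mu))$. These estimates blow up as $\mu\to0$ or $K\to\infty$, even though the non-convexity stays confined to the scale $R$. This raises the question:

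*How much of the strongly log-concave theory remains true when convexity holds only at distances larger than $R$?*

We show that the central estimate remains true exactly, at all scales above $R$.

- **Covariance.** The covariance is at most $\max\{1/\mu,R^2/4\}$, and so is the constant in the $W_1$ transport inequality (Theorem 3). The first number is the classical bound for strongly log-concave measures. The second is the classical bound for measures of diameter $R$.
- **Critical time.** Noise of variance $R^2/4$ makes the data log-concave, even when $K=\infty$ and $\mu=0$. For $K=\infty$ we find the exact worst-case one-sided Lipschitz constant of the score at every time (Theorem 4).
- **Wasserstein error.** We determine the worst-case $W_2$ error caused by a given entropy error. The answer is sharp up to a universal constant for $K=\infty$, and up to a power of $1+KR^2$ otherwise (Theorem 7). Theorem 8 applies it to the Euler sampler.

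The main new ingredient is a one-dimensional variance inequality, Lemma 10. Its proof has to be tight both for the Gaussian measure and for a two-point measure.

*Notation.* We write $\mathcal L(X)$ for the law of $X$, $H(\nu|\pi)$ for relative entropy, $W_p$ for the Wasserstein distance of order $p$, and $x_+=\max\{x,0\}$. We set $1/0=\infty$. The letters $C$ and $c_0$ denote positive universal constants that may change between lines.

## 2 Technical Background for OU-based SGMs

The forward process is
$$
\mathrm dX_t=-X_t\,\mathrm dt+\sqrt2\,\mathrm dB_t,\qquad X_0\sim\pi_{\mathsf D},
$$
and $p_t$ denotes its density. We index time by the noise variance $\tau=e^{2t}-1$. Then $e^tX_t$ has density $q_\tau=\pi_{\mathsf D}*\mathcal N(0,\tau I_d)$. Differentiating under the integral gives Tweedie's formula
$$
\nabla^2\log q_\tau(y)=\frac{\operatorname{Cov}(\pi_{\tau,y})}{\tau^2}-\frac{I_d}{\tau},
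\qquad
\pi_{\tau,y}(\mathrm dx)\propto e^{-|x-y|^2/(2\tau)}\pi_{\mathsf D}(\mathrm dx).
\tag{1}
$$
In these variables, the backward process started at noise level $\tau_0$ is
$$
\mathrm dY_r=\nabla\log q_{\tau_0-r}(Y_r)\,\mathrm dr+\mathrm d\bar B_r .
\tag{2}
$$
The probability flow is obtained by halving the drift and removing the noise. Both dynamics carry $q_{\tau_0}$ to $q_{\tau_0-r}$.

Fix a stepsize $\gamma\in(0,1)$, and put $\tau_{j+1}=\tau_j/(1+\gamma)$ and $h_j=\tau_j-\tau_{j+1}$. Given Borel estimates $s_j$ of $\nabla\log q_{\tau_j}$, the Euler–Maruyama sampler is
$$
Y^{\rm EM}_{j+1}=Y^{\rm EM}_j+h_js_j(Y^{\rm EM}_j)+\sqrt{h_j}\,\xi_{j+1},
\qquad Y_0^{\rm EM}\sim\mathcal N(0,\tau_0I_d),
\tag{3}
$$
for $0\le j<N$, with independent standard Gaussian vectors $\xi_j$.

## 3 Wasserstein Convergence Analysis for SGMs

### 3.1 Assumptions

**Definition 1.** Let $K\in[0,\infty]$, $\mu\ge0$ and $R>0$. A probability measure $e^{-U}\mathrm dx$ on $\mathbb R^d$ is *regular* with these parameters if $U\in C^1$ and
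$$
\langle\nabla U(x)-\nabla U(y),x-y\rangle\ge
\begin{cases}
\mu|x-y|^2,&|x-y|\ge R,\\
-K|x-y|^2,&0<|x-y|<R.
\end{cases}
\tag{4}
$$
The class $\mathcal C(K,\mu,R)$ consists of all probability measures that are weak limits of regular ones. For $K=\infty$ the second condition is void.

**Assumption 1.** The data distribution $\pi_{\mathsf D}$ belongs to $\mathcal C(K,\mu,R)$.

**Remark 2.** Discontinuous gradients are covered. Suppose $U$ is locally Lipschitz and (4) holds for $x,y$ outside a null set. For a mollifier $\rho$, the potential $U*\rho$ satisfies (4) everywhere. Jensen's inequality gives $e^{-U*\rho}\le e^{-U}*\rho$, so generalized dominated convergence gives $e^{-U*\rho}\to e^{-U}$ in $L^1$. Thus Assumption 1 contains Assumption 2 of Bruno and Sabanis (2025).

As in that work, the score error is measured along the learned dynamics.

**Assumption 2.** For some $\varepsilon\ge0$,
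$$
\sum_{j<N}h_j\,\mathbb E\big|s_j(Y_j^{\rm EM})-\nabla\log q_{\tau_j}(Y_j^{\rm EM})\big|^2\le\varepsilon^2 .
$$

### 3.2 Assumption 1 and Log-Concavity of the Forward Process

The proofs for this section are in Appendices A and B.

**Theorem 3.** *Let $\pi\in\mathcal C(\infty,\mu,R)$ with $\mu>0$, and put $v=\max\{1/\mu,R^2/4\}$. Then*
$$
W_1(\nu,\pi)^2\le2v\,H(\nu|\pi)\quad\text{for every probability measure }\nu .
\tag{5}
$$
*Every $1$-Lipschitz function has variance at most $v$ under $\pi$. In particular,*
$$
\operatorname{Cov}(\pi)\preceq\max\Big\{\frac1\mu,\frac{R^2}4\Big\}I_d .
$$
*The constant $v$ is optimal in each statement, for all $\mu$, $R$ and $d$.*

We apply this to the measures $\pi_{\tau,y}$ in (1). Define
$$
\mathsf v(\tau)=\min\Big\{\frac1{(1/\tau-K)_+},\ \max\Big\{\frac1{1/\tau+\mu},\frac{R^2}4\Big\}\Big\}.
$$

**Theorem 4.** *Under Assumption 1, for all $\tau>0$,*
$$
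-\frac1\tau I_d\preceq\nabla^2\log q_\tau\preceq\Big(\frac{\mathsf v(\tau)}{\tau^2}-\frac1\tau\Big)I_d .
\tag{6}
$$
*Consequently, whatever the value of $K$,*
$$
\langle\nabla\log p_t(x)-\nabla\log p_t(y),x-y\rangle\le-\beta^\star_t|x-y|^2,
$$
*where, with $\tau=e^{2t}-1$,*
$$
\beta_t^\star=e^{2t}\min\Big\{\frac{\mu}{1+\mu\tau},\ \frac1\tau-\frac{R^2}{4\tau^2}\Big\}.
\tag{7}
$$
*In particular, $p_t$ is log-concave for all*
$$
t\ge t^\star:=\tfrac12\log\big(1+R^2/4\big).
$$
*For all $\mu,R,t>0$ and $d\ge1$, the constant $\beta_t^\star$ is the best possible on $\mathcal C(\infty,\mu,R)$. So is $t^\star$.*

The first entry of the minimum in (7) is the bound for $\mu$-strongly log-concave data. It is the active entry as soon as $\mu+1/\tau\le4/R^2$.

**Remark 5.** The dependence on $R$ cannot be exchanged for a dependence on $K$ and $\mu$. The measure
$$
\pi^{K,R}\propto e^{Kx^2/2}\mathbf 1_{[-R/2,R/2]}\,\mathrm dx
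\tag{8}
$$
belongs to $\mathcal C(K,\mu,R)$ for every $\mu$, as shown in Section 3.4.1. For $\tau\ge1/K$, the density of $\pi_{\tau,0}$ is nondecreasing in $|x|$ on its support, so its variance is at least $R^2/12$. By (1), $q_\tau$ is not log-concave when $1/K\le\tau<R^2/12$. For each such $\tau$, the same is true of regular measures close enough to $\pi^{K,R}$.

Bruno and Sabanis (2025, Section 3.2) replace a weak convexity constant by the proxy $K+\mu$, which predicts log-concavity from $\tau=K/\mu^2$ on. The example shows that this replacement is not valid for large $R$.

**Corollary 6.** *Let Assumption 1 hold with $K<\infty$. Between noise levels $\tau>\tau'>0$, the distance between two solutions of (2) driven by the same Brownian motion is multiplied by at most*
$$
e^{(K+\mu)R^2/4}\,\frac{1+\mu\tau'}{1+\mu\tau}.
$$
*For the probability flow, the square root of this factor applies. Moreover, $\pi_{\mathsf D}$ is the image of the log-concave measure $q_{R^2/4}$ under an $e^{KR^2/8}$-Lipschitz map.*

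### 3.3 Main Results: Sharp Wasserstein Error and Polynomial Complexity

For $\mu>0$ and $H>0$, define
$$
\Psi(H)=\sqrt{H/\mu}+R\min\big\{1,\ H^{1/4},\ e^{KR^2/16}\sqrt H\big\},
$$
and set $\Psi(0)=0$. The following results are proved in Appendix C.

**Theorem 7.** *Let $\mu>0$.*

1. *For all $\pi\in\mathcal C(K,\mu,R)$ and all $\nu$ with $H(\nu|\pi)\le H$, we have $W_2(\nu,\pi)\le C\,\Psi(H)$.*
2. *For every $H>0$ and $d\ge1$, there are such $\pi$ and $\nu$ with*
$$
W_2(\nu,\pi)\ge
\begin{cases}
c_0\,\Psi(H),&K=\infty,\\
c_0(1+KR^2)^{-3/4}\,\Psi(H),&K<\infty.
\end{cases}
$$

In particular, Talagrand's $W_2$ inequality holds with constant $C(1/\mu+R^2e^{KR^2/8})$. The exponential term is added to $1/\mu$ and does not multiply it.

**Theorem 8.** *Let Assumptions 1 and 2 hold with $\mu>0$. Put*
$$
\kappa=\max\Big\{1,\ \frac{R^2}4\min\{K,1/\tau_N\}\Big\},
\qquad
\mathcal H=\frac{\mathbb E|X_0|^2}{2\tau_0}+\frac52\varepsilon^2+12\,d\kappa^2\gamma\log\frac{\tau_0}{\tau_N}.
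$$
*If $\gamma\kappa\le1/2$, then*
$$
W_2\big(\mathcal L(Y_N^{\rm EM}),\pi_{\mathsf D}\big)\le C\,\Psi(\mathcal H)+\sqrt{\tau_N}\big(\sqrt d+\sqrt{2\mathcal H}\big).
$$

**Remark 9.** Let $\delta\le R$ and $H_\delta=c_0\min\{\mu\delta^2,\delta^4/R^4\}$. Choose $\tau_N=c_0\delta^2/d$ and $\tau_0=(R^2+\mathbb E|X_0|^2)/H_\delta$. Then accuracy $\delta$ is reached when $\varepsilon^2\le H_\delta$, using
$$
N=O\big(d\kappa^2H_\delta^{-1}\log^2(\tau_0/\tau_N)\big)
$$
steps. No parameter enters exponentially.

The dependence on the score error is unavoidable in the continuous-time, infinite-horizon limit. Take $\pi,\nu$ from Theorem 7(2), and use the exact score of $\nu$ as the network. The sampler then generates $\nu$. By de Bruijn's identity, its integrated squared score error is $2H(\nu|\pi)$. Hence any bound that is linear in $\varepsilon$ must contain $e^{KR^2/16}$, up to polynomial factors.

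### 3.4 Examples of distributions satisfying Assumption 1

#### 3.4.1 Distributions of bounded diameter

Let the support of $\nu$ have diameter $D<R$. The potential of $\nu*\mathcal N(0,\eta I_d)$ has gradient $(x-m(x))/\eta$, where $m(x)$ lies in the convex hull of the support. It therefore satisfies (4) with $K=\infty$ and $\mu=(1-D/R)/\eta$. Letting $\eta\to0$, and then dilating, shows that every measure whose support has diameter at most $R$ lies in $\mathcal C(\infty,\mu,R)$ for all $\mu$. This includes empirical measures and measures on compact manifolds.

Next, let $I$ be a centred segment of length $D<R$. The potential
$$
-\tfrac K2|x|^2+\tfrac n2\operatorname{dist}(x,I)^2
$$
satisfies (4) once $n(1-D/R)\ge K+\mu$. Letting $n\to\infty$ and then $D\to R$ shows that (8), placed on a line in $\mathbb R^d$, lies in $\mathcal C(K,\mu,R)$.

#### 3.4.2 Double wells with non-smooth penalties

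Let $U=a(|x|^4-|x|^2)+\phi(x)$, where $a>0$ and $\phi$ is convex, for example an elastic net penalty. We have $4\langle|x|^2x-|y|^2y,x-y\rangle\ge|x-y|^4$. Hence Assumption 1 holds with $\mu=0$ and $R=\sqrt2$. The density $q_\tau$ is log-concave for $\tau\ge1/2$, whatever the depth $a$, the penalty and the dimension.

#### 3.4.3 Lipschitz perturbations

Let $U$ be the sum of an $m$-strongly convex function and an $\ell$-Lipschitz function. It need not be semiconvex. Assumption 1 holds with $K=\infty$, $\mu=0$ and $R=2\ell/m$. So $q_\tau$ is log-concave for $\tau\ge\ell^2/m^2$.

## 4 Related Work and Comparison

The two extreme cases of Theorem 3 are classical. For strongly log-concave measures, it follows from the inequalities of Brascamp and Lieb (1976) and of Talagrand type; see Gozlan and Léonard (2010). For measures of bounded diameter, it follows from the inequalities of Popoviciu and Pinsker.

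Creation of log-concavity by the heat flow is known for compactly supported measures (Bardet et al., 2018) and for log-Lipschitz perturbations of strongly log-concave measures (Brigati and Pedrotti, 2024). The passage from Hessian bounds to Lipschitz maps in Corollary 6 is due to Kim and Milman (2012) and Mikulincer and Shenfeld (2023).

Condition (4) is standard in work on reflection coupling, where the exponent $KR^2/8$ already appears (Eberle, 2016). Its use for SGMs has gone through the weak convexity profiles of Conforti (2024). Bruno and Sabanis (2025) show that (4) implies weak convexity with a constant $L$ solving
$$
2\sqrt L\tanh(R\sqrt L/2)=(K+\mu)R .
$$
This gives $L\ge\max\{K+\mu,(K+\mu)^2R^2/4\}$. Table 1 compares the two routes. The exponent in Corollary 6 is smaller by a factor of at least $1+K/\mu$.

**Table 1.** Bounds for the class $\mathcal C(K,\mu,R)$.

| Quantity | Through weak convexity | This work |
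|---|---|---|
| Noise variance ensuring log-concavity | $(L-\mu)/\mu^2$ | $R^2/4$ |
| Growth of errors, relative to strongly log-concave data | $e^{L/\mu}$ | $e^{(K+\mu)R^2/4}$ |
| Log-concavity time finite for $K=\infty$ or $\mu=0$ | no | yes |

Further Wasserstein analyses under related convexity assumptions include Arsenyan et al. (2025), Stéphanovitch (2026), Koike (2026) and Zhang et al. (2026). The first two obtain discretization error of order one in the stepsize, with constants exponential in the non-convexity. Theorem 8 has a lower order in the stepsize and requires $\gamma\kappa\le1/2$. Its contribution is the dependence on $K$, $\mu$, $R$ and $\varepsilon$.

The entropy decomposition in the proof of Theorem 8 follows Chen et al. (2023), with the two arguments of the entropy exchanged. That work also obtains polynomial Wasserstein bounds for data of bounded support. We do not address score errors measured under the forward marginals, which by themselves do not ensure Wasserstein convergence (Zhou, 2026).

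# Appendix

## A The One-Dimensional Variance Inequality

**Lemma 10.** *In dimension one, every measure in $\mathcal C(\infty,\mu,R)$ with $\mu>0$ has variance at most $v=\max\{1/\mu,R^2/4\}$.*

*Proof.* The variance is weakly lower semicontinuous, so it suffices to treat a regular measure $e^{-V}\mathrm dx$. Condition (4) persists when we decrease $\mu$ to $1/v$ and increase $R$ to $2\sqrt v$. After rescaling, we may thus assume $\mu=1$ and $R=2$. The continuous function $w(x)=V'(x)-x$ then satisfies
$$
w(y)\ge w(x)\qquad\text{whenever }y\ge x+2 .
\tag{9}
$$
For a centre $m$ to be chosen, put
$$
f(x)=e^{x^2/2-V(m+x)},\qquad k(x)=(x^2-1)e^{-x^2/2}.
$$
If $X$ has density $e^{-V}$, then $\mathbb E(X-m)^2-1=\int kf$. We will choose $m$ so that $k$ has nonpositive integral over every superlevel set of $f$.

**Step 1: choice of the centre.** Let $\theta(z)=\sup_{x\le z-1}w(x)$. By (9), this equals $\max_{[z-3,z-1]}w$, so $\theta$ is finite, continuous and nondecreasing. Moreover, $w\le\theta(z)$ on $(-\infty,z-1]$ and $w\ge\theta(z)$ on $[z+1,\infty)$.

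The map $z\mapsto z+\theta(z)$ is a homeomorphism of $\mathbb R$. Given $u\in\mathbb R$, solve $z+\theta(z)=u$ and take $m=m(u)=-\theta(z)$. Since $-(\log f)'(x)=w(m+x)+m$, we obtain:

> **(P1)** $f$ is nondecreasing on $(-\infty,u-1]$ and nonincreasing on $[u+1,\infty)$.

Let $D_u(x)=\log f(x-1)-\log f(x+1)$. It is nondecreasing in $x$ by (9), and (P1) gives $D_u(u-2)\le0\le D_u(u+2)$. For any zero $c$ of $D_u$, we have:

> **(P2)** $f(x+1)\ge f(x-1)$ for $x\le c$, and $f(x+1)\le f(x-1)$ for $x\ge c$.

The function $u\mapsto D_u(0)=V(m(u)+1)-V(m(u)-1)$ is continuous. There are three possibilities on $[-9/5,9/5]$.

- If it vanishes somewhere, choose that $u$ and $c=0$.
- If it is positive throughout, choose $u=9/5$. Then $D_u$ has a zero $c\in[-1/5,0]$.
- If it is negative throughout, choose $u=-9/5$. Then $D_u$ has a zero $c\in[0,1/5]$.

After reflecting $x\mapsto-x$ if necessary, (P1) and (P2) hold in one of two situations:
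$$
\text{(I)}\quad c=0,\ \ 0\le u\le\tfrac95;
\qquad\qquad
\text{(II)}\quad -\tfrac15\le c\le0,\ \ u=\tfrac95 .
$$
In both, $c\le0\le u\le c+2$.

**Step 2: the kernel.** Write $k(E)=\int_Ek$. The function $k$ is nonpositive on $[-1,1]$ and positive outside. We have $k=-g'$ for $g(x)=xe^{-x^2/2}$. Put
$$
G(x)=g(x-1)+g(x+1)=2e^{-(x^2+1)/2}(x\cosh x-\sinh x).
$$
The function $G$ is odd and is nonnegative on $[0,\infty)$. For $x>0$, $G'(x)$ has the sign of $2\tanh x-x$. Hence $G$ first increases and then decreases on $[0,\infty)$.

To within $10^{-4}$,
$$
g(\tfrac45)=0.5809,\quad g(1)=0.6065,\quad g(\tfrac{14}5)=0.0556,\quad g(3)=0.0333 .
$$
Therefore
$$
G(\tfrac95)<G(2),\qquad g(1)-g(\tfrac45)<g(3).
\tag{10}
$$
The first inequality and the shape of $G$ imply
$$
G(a)\le G(b)\qquad\text{if }0\le a\le\tfrac95\text{ and }a\le b\le2 .
\tag{11}
$$

**Step 3: the shape of a superlevel set.** Let $A=\{f>y\}$ with $y>0$.

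Suppose first that $u-1\notin A$. By (P1), $A$ misses $(-\infty,u-1]$. By (P2), it then misses $[c+1,u+1]$. By (P1) again, it misses $[u+1,\infty)$. Thus $A\subset[-1,1]$ and $k(A)\le0$.

Suppose now that $u-1\in A$. By (P1), there are $a\in[-\infty,u)$ and $b\in[u,\infty]$ with
$$
A\cap(-\infty,u-1]=(a-1,u-1],\qquad A\cap[u+1,\infty)=[u+1,b+1).
$$
Property (P2) gives $[u-1,b-1)\subset A$. Hence
$$
(a-1,b-1)\subset A\subset(a-1,b+1).
\tag{12}
$$
We compare $A$ with
$$
S=(a-1,b-1)\cup(a+1,b+1).
$$

Let $x\in A\setminus S$. Then $-1\le b-1\le x\le a+1$. If $x>1$, (P2) would give $x-2\in A$, contradicting $x-2\le a-1$. So $A\setminus S\subset[-1,1]$, and $k(A\setminus S)\le0$.

Let $x\in S\setminus A$. By (12), $x>a+1$ and $x\ge b-1$. If $x\le c+1$, then $x-2\in(a-1,u-1]\subset A$, and (P2) would give $x\in A$. So $x>c+1$ as well.

Put $\eta=g(1)-g(c+1)=\int_{c+1}^1|k|$. The last two paragraphs give
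$$
k(A)\le k(S)+\eta,
\qquad\text{and}\qquad
k(A)\le k(S)\ \text{ if }a\ge0\text{ or }b\ge2 .
\tag{13}
$$

**Step 4: the sign of $k(A)$.** We distinguish three cases.

*Case $a\ge0$.* Then $c-1\notin A$. Since $f(c+1)=f(c-1)$, also $c+1\notin A$. As $c+1\ge u-1>a-1$, (12) forces $b\le c+2\le2$. The two intervals forming $S$ are therefore disjoint. Since $a<u\le9/5$, (11) and (13) give
$$
k(A)\le G(a)-G(b)\le0 .
$$

*Case $a<0$ and $b\ge2$.* Here $S=(a-1,b+1)$, so $k(A)\le g(a-1)-g(b+1)\le0$.

*Case $a<0$ and $b<2$.* If $b-a>2$, then $k(S)=g(a-1)-g(b+1)\le-g(3)$. Otherwise, $k(S)=G(a)-G(b)\le-G(b)\le0$. In situation (I) we have $\eta=0$, and we are done. In situation (II) we have $b\ge9/5$, so $G(b)\ge g(b+1)\ge g(3)$. By (10) and (13),
$$
k(A)\le-g(3)+g(1)-g(\tfrac45)<0 .
$$

Finally, $f$ is bounded by (P1), so Fubini's theorem gives $\int kf=\int_0^\infty k(\{f>y\})\,\mathrm dy\le0$. ∎

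## B Proofs for Section 3.2

We use one closure property in dimension one. If $e^{-V}\mathrm dx$ is regular with $\mu>0$, and $\phi$ is lower semicontinuous, convex and finite on a nontrivial interval, then the normalization of $e^{-V-\phi}\mathrm dx$ lies in $\mathcal C(K,\mu,R)$. Indeed, the Moreau envelopes of $\phi$ are convex and $C^1$, and they increase to $\phi$.

We also use the localization lemma of Lovász and Simonovits (1993); see also Kannan et al. (1995).

> *Let $F_1,F_2$ be lower semicontinuous integrable functions on $\mathbb R^d$ with positive integrals. Then there are $x_0,x_1\in\mathbb R^d$ and an affine $\ell:[0,1]\to[0,\infty)$ such that $\int_0^1F_i((1-t)x_0+tx_1)\ell(t)^{d-1}\mathrm dt>0$ for $i=1,2$.*

**Lemma 11.** *Let $p\in\{1,2\}$, $\mu>0$, $\mathsf a>0$ and $\mathsf b\ge0$. Suppose that every regular measure $\pi$ on $\mathbb R$ with parameters $K,\mu,R$ satisfies*
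$$
W_p(\nu,\pi)^p\le\mathsf a\,H(\nu|\pi)+\mathsf b\qquad\text{for all }\nu .
\tag{14}
$$
*Then every $\pi\in\mathcal C(K,\mu,R)$, in every dimension, satisfies (14).*

*Proof.* We use the dual formulation of Bobkov and Götze (1999). By Kantorovich duality and the variational formula for entropy, (14) is equivalent to
$$
\mathsf a\log\int e^{(\phi-\mathsf b)/\mathsf a}\,\mathrm d\pi\le\int\psi\,\mathrm d\pi
\tag{15}
$$
for all bounded continuous $\phi,\psi$ with $\phi(x)-\psi(y)\le|x-y|^p$. This condition passes to weak limits. It therefore holds on the whole one-dimensional class, and in dimension $d$ it suffices to treat a regular $\pi=e^{-U}\mathrm dx$.

Suppose (15) fails. Adding a common constant to $\phi$ and $\psi$, we can arrange that both
$$
F_1=-\psi e^{-U},\qquad F_2=\big(e^{(\phi-\mathsf b)/\mathsf a}-1\big)e^{-U}
$$
have positive integrals. Localization gives a probability measure on a segment, with density proportional to $\ell^{d-1}e^{-U}$, that violates (15).

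The segment is not a point, because $\phi\le\psi$. The restriction of $U$ to a line satisfies (4), and $\ell^{d-1}$ is log-concave. In arclength, this measure therefore belongs to the one-dimensional class, a contradiction. ∎

*Proof of Theorem 3.* First let $\pi$ be regular on $\mathbb R$, and write $\pi_I$ for its conditioning on an interval $I$. By Lemma 10 and the closure property, every exponential tilt of $\pi_I$ has variance at most $v$. The centred log-Laplace transform of $\pi_I$ is thus at most $v\lambda^2/2$. The variational formula for entropy gives
$$
|\operatorname{mean}(\nu')-\operatorname{mean}(\pi_I)|\le\sqrt{2vH(\nu'|\pi_I)}
$$
for every $\nu'$ of finite relative entropy.

Let $H(\nu|\pi)<\infty$, and let $F_\nu,F_\pi$ be the distribution functions. Let $I_i$ be the components of the open set $\{F_\nu\ne F_\pi\}$. Then $\nu(I_i)=\pi(I_i)=:m_i$, and $F_\nu-F_\pi$ has constant sign on $I_i$. Hence
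$$
W_1(\nu,\pi)=\sum_im_i\,|\operatorname{mean}(\nu_{I_i})-\operatorname{mean}(\pi_{I_i})|
\le\Big(2v\sum_im_iH(\nu_{I_i}|\pi_{I_i})\Big)^{1/2}.
$$
The complement of $\bigcup_iI_i$ has equal mass under both measures, so its contribution to $H(\nu|\pi)$ is nonnegative. The last sum is therefore at most $H(\nu|\pi)$. This proves (5) on the line.

Inequality (5) is equivalent to the family $W_1\le H/\lambda+\lambda v/2$, $\lambda>0$. Lemma 11 extends it to every dimension. Taking $\phi=\psi$ bounded and $1$-Lipschitz in (15), and expanding as $\lambda\to0$, gives $\operatorname{Var}_\pi(\phi)\le v$. Truncation removes the boundedness.

For optimality, take $\mathcal N(0,I_d/\mu)$ and $\frac12(\delta_{Re_1/2}+\delta_{-Re_1/2})$. Both belong to the class, and their first coordinates have variances $1/\mu$ and $R^2/4$. ∎

*Proof of Theorem 4.* The map $\pi_{\mathsf D}\mapsto\pi_{\tau,y}$ is weakly continuous, so $\pi_{\tau,y}\in\mathcal C(\infty,\mu+1/\tau,R)$. If $1/\tau>K$, it is also a limit of $(1/\tau-K)$-strongly log-concave measures. Theorem 3 and the Brascamp–Lieb inequality give $\operatorname{Cov}(\pi_{\tau,y})\preceq\mathsf v(\tau)I_d$. Now (1) gives (6).

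Formula (7) follows from $\nabla^2\log p_t(x)=e^{2t}\nabla^2\log q_\tau(e^tx)$. The two entries of the minimum are attained at $x=0$ by the two extremal measures in the preceding proof. In particular, the two-point measure is not log-concave at any time before $t^\star$. ∎

*Proof of Corollary 6.* With $\alpha=1/\tau$, the upper bound in (6) equals
$$
-\frac\mu{1+\mu\tau}+\frac{e(\alpha)}{\tau^2},
\qquad e(\alpha):=\mathsf v(1/\alpha)-\frac1{\alpha+\mu}\ge0 .
$$
For $y>0$, consider the set of $\alpha$ with $(\alpha+\mu)^{-1}\le y<\mathsf v(1/\alpha)$. It is empty if $y\ge R^2/4$. Otherwise it is contained in $[1/y-\mu,1/y+K)$. Integrating over $y$ gives
$$
\int_0^\infty e(\alpha)\,\mathrm d\alpha\le(K+\mu)R^2/4 .
$$
Grönwall's inequality proves the first two claims.

For the last claim, note that Assumption 1 also holds with $\mu=0$. The probability flow therefore carries $q_{R^2/4}$ to $q_{\tau'}$ by an $e^{KR^2/8}$-Lipschitz map. The image measures are tight as $\tau'\to0$, so these maps are bounded at the origin. The Arzelà–Ascoli theorem gives a limit map, which carries $q_{R^2/4}$ to $\pi_{\mathsf D}$. ∎

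## C Proof of the Main Results

We use two standard facts about a probability density $\rho$ on $\mathbb R$.

**Hardy's inequality.** Suppose there is $x_0$ such that $\int_x^\infty\rho\le\sigma\rho(x)$ for $x>x_0$ and $\int_{-\infty}^x\rho\le\sigma\rho(x)$ for $x<x_0$. Then $\rho$ has Poincaré constant at most $4\sigma^2$. Indeed, if $\phi(x_0)=0$, integration by parts gives $\int\phi^2\rho\le2\sigma\int|\phi\phi'|\rho$.

**Transport under a Poincaré inequality.** If $\rho$ has Poincaré constant at most $P$, then the monotone coupling $(X,Y)$ of $\rho$ with any $\nu$ satisfies
$$
\mathbb E\min\{|X-Y|^2,P\}\le CP\,H(\nu|\rho).
\tag{16}
$$
Bobkov et al. (2001, Section 5) prove the transport inequality for a convex cost comparable to $\min\{z^2/P,|z|/\sqrt P\}$. On the line, the monotone coupling is optimal for every convex cost, which gives (16).

*Proof of Theorem 7(1).* Let $\pi$ be regular on $\mathbb R$, with density $p=e^{-V}$. Let $(X,Y)$ be the monotone coupling of $\pi$ and $\nu$, and put $Z=|X-Y|$. Following Gozlan (2012), we treat large and small displacements separately:
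$$
Z=(Z-R)_++\min\{Z,R\}.
$$

**Large displacements.** Define $\bar V$ by
$$
\bar V'(x)=\mu x+\sup_{y\le x}\big(V'(y)-\mu y\big).
$$
By (4), the supremum is finite and $\bar V'(x-R)\le V'(x)\le\bar V'(x)$. The function $\bar V$ is $\mu$-strongly convex.

Let $T$ and $\bar T$ be the increasing maps carrying $\mathcal N(0,1)$ to $\pi$ and to the normalization of $e^{-\bar V}$. Monotonicity of likelihood ratios gives $\bar T\le T\le\bar T+R$. By the contraction theorem of Caffarelli (2000), $\bar T$ is $\mu^{-1/2}$-Lipschitz. Hence
$$
Z\le R+\mu^{-1/2}|T^{-1}X-T^{-1}Y| .
$$
The pair $(T^{-1}X,T^{-1}Y)$ is a monotone coupling, and $T$ preserves relative entropy. The inequality $W_2^2\le2H$ for the standard Gaussian measure (Talagrand, 1996) gives
$$
\mathbb E(Z-R)_+^2\le2H/\mu .
\tag{17}
$$

**Tails.** Let $b$ be the smallest zero of $V'$, and put $J=[b,b+R]$. We have $V'<0$ to the left of $J$. By (4), $V'(x)\ge\mu(x-b)$ for $x\ge b+R$, and $V'(x)\le\mu(x-b)$ for $x\le b-R$. Thus, with $\sigma=R+2\mu^{-1/2}$,
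$$
\int_x^\infty p\le\sigma p(x)\quad(x\ge b+R),
\qquad
\int_{-\infty}^xp\le\sigma p(x)\quad(x\le b).
\tag{18}
$$
Suppose we replace the part of $p$ over $J$ by a piece of length at most $R$, so that the result is unimodal with a mode in that piece. By (18) and Hardy's inequality, the normalized result has Poincaré constant at most $4(\sigma+R)^2$.

**Small displacements without semiconvexity.** Let $S$ be an increasing map with $S'=1$ outside $J$ and $S'=p/\max p$ on $J$. The image of $p$ under $S$ is a replacement of the kind just described, with a constant middle piece. Also,
$$
Z\le|S(X)-S(Y)|+Z_J,
$$
where $Z_J\le R$ is the length of the part of $J$ between $X$ and $Y$. By Pinsker's inequality,
$$
\mathbb EZ_J^2\le R\,\mathbb EZ_J=R\int_J|F_\nu-F_\pi|\le R^2\sqrt{H/2}.
$$
Applying (16) to $(S(X),S(Y))$ gives
$$
\mathbb E\min\{Z,R\}^2\le C(1/\mu+R^2)H+CR^2\sqrt H .
\tag{19}
$$

**Small displacements with semiconvexity.** Let
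$$
p^*(x)=\min\Big\{\sup_{y\le x}p(y),\ \sup_{y\ge x}p(y)\Big\},
\qquad
\Delta=\max\log(p^*/p).
$$
The function $p^*$ is unimodal and equals $p$ outside $J$. Since $p\le p^*\le e^\Delta p$, the Poincaré constant of $p$ is at most $4e^\Delta(\sigma+R)^2$.

There are $x\le y\le z$ in $J$ with $V(y)=\max\{V(x),V(z)\}+\Delta$. Semiconvexity gives
$$
\Delta\le\tfrac K2(y-x)(z-y)\le KR^2/8 .
$$
If $\Delta>1$, then $V'\ge1/R$ at some point of $J$, and $V'\le-1/R$ at another. By (4), $V'\ge1/R$ on $[b+2R,\infty)$ and $V'\le-1/R$ on $(-\infty,b-R]$. In this case (18) holds with $\sigma=2R$.

Whether or not $\Delta>1$, the Poincaré constant is therefore at most $C(1/\mu+R^2e^{KR^2/8})$. By (16),
$$
\mathbb E\min\{Z,R\}^2\le C\big(1/\mu+R^2e^{KR^2/8}\big)H .
\tag{20}
$$

**Conclusion.** Combining (17), (19) and (20), we obtain, for every $s>0$,
$$
\begin{aligned}
W_2^2&\le4H/\mu+2R^2,\\
W_2^2&\le C(1/\mu+R^2+R^2/s)H+CR^2s,\\
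W_2^2&\le C\big(1/\mu+R^2e^{KR^2/8}\big)H .
\end{aligned}
$$
Lemma 11 extends each bound to $\mathcal C(K,\mu,R)$ in every dimension. For $H\ge1$, use the first. For $0<H<1$, use the second with $s=\sqrt H$, together with the third. ∎

*Proof of Theorem 7(2).* It suffices to match each of the two summands of $\Psi$. A translate of $\mathcal N(0,I_d/\mu)$ gives $W_2=\sqrt{2H/\mu}$.

For the second summand, put $t=\min\{1,\sqrt H\}$. For a symmetric measure $\pi$ on a line, let $\nu=(1+t\operatorname{sgn}x)\pi$. Then $H(\nu|\pi)\le t^2\le H$. If $K=\infty$, the two-point measure gives $W_2^2=R^2t/2$, as required.

If $K<\infty$, take the measure (8) and rescale its support to $[-1,1]$. Its density becomes $p(x)=e^{\Delta x^2}/M$, with $\Delta=KR^2/8$. Put $\delta=(1+\Delta)^{-1/2}$. Then
$$
M\ge c_0\delta^2e^\Delta,\qquad 1/M\le p\le e/M\quad\text{on }[0,\delta].
$$
Let $T$ be the increasing map carrying $\pi$ to $\nu$.

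Suppose $tM\le\delta$. For $x\in[0,\delta/2]$, we have $\nu([x,T(x)])=t\,\pi([x,1])\ge t/4$. The density of $\nu$ is at most $2e/M$ on $[0,\delta]$. Hence
$$
T(x)-x\ge\min\{\delta/2,\ tM/(8e)\}=tM/(8e).
$$
Integrating over $[0,\delta/2]$ gives $W_2^2\ge c_0\delta t^2M\ge c_0\delta^3t^2e^\Delta$.

Suppose $tM>\delta$. Define $a$ by $\pi([0,a])=t/2$. Then $a\ge\delta/(2e)$. The map $T$ sends $[-a,0]$ into $[0,1]$, and $p$ is nondecreasing on $[0,a]$. Hence
$$
W_2^2\ge\int_0^ax^2p\ge a^2t/6\ge c_0\delta^2t .
$$

In both cases $W_2^2\ge c_0\delta^3\min\{t,t^2e^\Delta\}$. Undoing the rescaling proves the claim. ∎

*Proof of Theorem 8.*

**Lipschitz bound for the score.** We claim that $\|\nabla^2\log q_\tau\|_{\rm op}\le\kappa/\tau$ for $\tau\ge\tau_N$. By (6), it suffices to bound $\mathsf v(\tau)/\tau-1$ when it is positive. In that case $\mathsf v(\tau)\le R^2/4$, so the quantity is at most $R^2/(4\tau)$. If $K<\infty$, we also have $(1/\tau-K)\mathsf v(\tau)\le1$, so it is at most $KR^2/4$. This proves the claim.

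**One step.** Fix $j$ and $y$, and write $h=h_j$ and $\Lambda=\kappa/\tau_{j+1}$. Then $h\Lambda=\gamma\kappa\le1/2$. The exact backward kernel from level $\tau_j$ to level $\tau_{j+1}$ is
$$
P(\mathrm dz)\propto q_{\tau_{j+1}}(z)\,e^{-|z-y|^2/(2h)}\,\mathrm dz .
$$
It is $1/(2h)$-strongly log-concave. Differentiating $q_{\tau_j}=q_{\tau_{j+1}}*\mathcal N(0,hI_d)$ shows that $P$ has mean $y+h\nabla\log q_{\tau_j}(y)$, and that
$$
\int\nabla\log q_{\tau_{j+1}}\,\mathrm dP=\nabla\log q_{\tau_j}(y).
$$

The kernel of (3) is $Q=\mathcal N(y+hs_j(y),hI_d)$. Let $Z\sim Q$ and $Z'\sim P$ be independent, and put $\mathsf e=s_j(y)-\nabla\log q_{\tau_j}(y)$. Since $\operatorname{Cov}(P)\preceq2hI_d$, we have $\mathbb E|Z-Z'|^2\le h^2|\mathsf e|^2+3hd$. The Bakry–Émery logarithmic Sobolev inequality for $P$ gives
$$
\begin{aligned}
H(Q|P)&\le h\,\mathbb E\big|s_j(y)-\nabla\log q_{\tau_{j+1}}(Z)\big|^2\\
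&\le2h|\mathsf e|^2+2h\Lambda^2\,\mathbb E|Z-Z'|^2\\
&\le\tfrac52h|\mathsf e|^2+6d\gamma^2\kappa^2 .
\end{aligned}
$$

**All steps.** By convexity of relative entropy, $H(\mathcal N(0,\tau_0I_d)|q_{\tau_0})\le\mathbb E|X_0|^2/(2\tau_0)$. Also, $N\gamma\le2\log(\tau_0/\tau_N)$. The chain rule and Assumption 2 give
$$
H\big(\mathcal L(Y_N^{\rm EM})\,\big|\,q_{\tau_N}\big)\le\mathcal H .
$$

**Passage to $W_2$.** Let $\rho$ be the density of $\mathcal L(Y_N^{\rm EM})$ with respect to $q_{\tau_N}$. Let $(X,\zeta)$ have density $\rho(x+z)$ with respect to $\pi_{\mathsf D}\otimes\mathcal N(0,\tau_NI_d)$. Then $X+\zeta$ has the law of $Y_N^{\rm EM}$. Each of $X$ and $\zeta$ has relative entropy at most $\mathcal H$ with respect to the corresponding factor.

Theorem 7 gives $W_2(\mathcal L(X),\pi_{\mathsf D})\le C\Psi(\mathcal H)$. Talagrand's Gaussian inequality gives $\|\zeta\|_{L^2}\le\sqrt{\tau_N}(\sqrt d+\sqrt{2\mathcal H})$. The triangle inequality completes the proof. ∎
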